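# A short proof of a corrected complexity bound for quadratic programming with a few negative eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Luo, Bai, Lim and Peng (Math. Program. Comput. 11, 2019) states that their branch-and-bound algorithm ADMBB finds an $\epsilon$-optimal solution of a convexly constrained quadratic program with $r$ negative eigenvalues by solving at most $M$ convex relaxations, where $M$ is the number of cells in an explicit grid. We show that this statement is false: every rule that cuts rectangles in two needs $2M-1$ relaxations on some instances. We then prove in a few lines that $2M-1$ relaxations and $M$ iterations suffice if the branching point is rounded to the grid. For the unchanged algorithm, a separate argument gives the bound $\mathcal O(M)$ with a constant depending only on $r$. This constant must grow at least exponentially with $r$.

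**Keywords** Quadratic programming · Convex relaxation · Branch-and-bound · Computational complexity

**Mathematics Subject Classification** 90C20 · 90C26

## 1 Introduction

This paper concerns the global solution of the problem

$$\min\ f(x)=x^TQx+q^Tx\quad\text{s.t.}\quad x\in\mathcal F, \tag{1}$$

where the symmetric matrix $Q$ has $r\ge1$ negative eigenvalues $-\lambda_1,\dots,-\lambda_r$. The set $\mathcal F\subseteq\mathbb R^n_+$ is given by linear and convex quadratic inequalities, is bounded, and has an interior point. A feasible point is *$\epsilon$-optimal* if its value exceeds the minimum by at most $\epsilon>0$.

Let $p_1,\dots,p_r$ be orthonormal eigenvectors for the negative eigenvalues, and let $C$ have rows $\sqrt{\lambda_i}\,p_i^T$. Let $\mathcal B^0=[t_l,t_u]\subset\mathbb R^r$ be the smallest rectangle containing $C\mathcal F$, and put

$$w_i=t_u^i-t_l^i,\qquad \delta=\sqrt{\epsilon/r},\qquad M_i=\left\lceil\frac{w_i}{2\delta}\right\rceil,\qquad M=\prod_{i=1}^rM_i .$$

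Rectangular branch-and-bound with secant relaxations goes back to Falk and Soland [4]. Vavasis [10] obtained an approximation algorithm for linear constraints and fixed $r$ by solving one convex program in each cell of a grid. Lu, Deng and Jin [6] and Cen and Xia [1] gave branch-and-bound methods that exploit the negative eigenvalues of $Q$. Luo, Bai, Lim and Peng [7] combined a strengthened secant relaxation, an adaptive branching rule and a local search in the algorithm ADMBB. The approach was later extended to portfolio deleveraging in [8].

The main result on ADMBB, Theorem 3.3 of [7], asserts that it finds an $\epsilon$-optimal solution after at most $M$ relaxations. The argument observes that only edges longer than $2\delta$ are cut, and concludes that the $i$th edge of $\mathcal B^0$ is divided into at most $M_i$ pieces. However, the pieces can be shorter than $2\delta$, and relaxations are also solved at the inner nodes of the tree. **The theorem is false as printed, so it cannot be proved at its stated strength.** We prove the following in its place.

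- If the branching point is rounded to a grid, ADMBB needs at most $M$ iterations and $2M-1$ relaxations (Theorem 3.1). No rule that cuts rectangles in two has a better worst case (Theorem 4.1).
- The unchanged algorithm needs fewer than $2\kappa_rM$ relaxations, where $\kappa_r=(80\sqrt r\,3^r)^r$ (Theorem 3.2). The factor $\kappa_r$ cannot be replaced by any number below $(5/4)^{r/2}$ (Theorem 4.1).
- For fixed $r$, both versions solve $\mathcal O(M)$ convex programs in total, local searches included (Corollary 3.1). This is the order of complexity announced in the introduction of [7].

The short proof is that of Theorem 3.1, which uses only Lemma 2.1. Its ingredients are familiar: the grid is that of [10] and [7, Theorem 3.2], and solvers commonly keep branching points away from the ends of an interval [9]. Theorem 3.2 takes about one more page and adapts the volume argument of Danzer and Grünbaum [2]. Our lower bounds count boxes by volume, as is usual in the study of the cluster problem [3]. No result of these papers is assumed. We do not discuss the second algorithm of [7], which is designed for $r=1$.

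Section 2 describes the algorithm. Section 3 proves the upper bounds, Sect. 4 gives the counterexamples, and Sect. 5 concludes.

## 2 The ADMBB algorithm and its properties

In this section we restate the relaxation and the algorithm of [7] in variables that make their basic properties immediate.

### 2.1 The convex relaxation

Let $\bar u$ be the given upper bound on $x$, so that $\mathcal F\subseteq[0,\bar u]$. Let $P$ have rows $p_i^T$, and write $x_\perp=x-P^TPx$. For $x\in\mathcal F$, define

$$D(x)=\bar u^Tx-\|Px\|^2=x^T(\bar u-x)+\|x_\perp\|^2\ge0. \tag{2}$$

The relaxation over a rectangle $\mathcal B=[l,u]$ is

$$
\begin{aligned}
v(\mathcal B)=\min\quad& f(x)-\sum_{i=1}^re_i\\
\text{s.t.}\quad& x\in\mathcal F,\quad t=Cx\in\mathcal B,\\
&0\le e_i\le(t_i-l_i)(u_i-t_i),\quad i=1,\dots,r,\\
&\sum_{i=1}^re_i/\lambda_i\le D(x),
\end{aligned}\tag{3}
$$

with $v(\mathcal B)=+\infty$ if it is infeasible. In the variables $s_i=t_i^2+e_i$, this is exactly the convex program (22)–(23) of [7]. Taking $e=0$ shows that

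$$v(\mathcal B)\le f(x)\qquad\text{whenever }x\in\mathcal F\text{ and }Cx\in\mathcal B. \tag{4}$$

### 2.2 The algorithm

The local search, called NADM in [7], is a case of the D.C. algorithm [5]. A step with parameter $t$ computes

$$x^+\in\arg\min_{x\in\mathcal F}\ \{f(x)+\|Cx-t\|^2\}. \tag{5}$$

If $\|Cx^+-t\|^2\le\epsilon$, the step is *final* and $x^+$ is returned. Otherwise the next step has parameter $Cx^+$. When $t=Cx$ with $x\in\mathcal F$, (5) gives $f(x^+)+\|Cx^+-t\|^2\le f(x)$. Thus every non-final step after the first lowers $f$ by more than $\epsilon$, and each run is finite.

**Algorithm 2.1** (*ADMBB* [7])

**Step 1** Run NADM from at most 32 points of $\mathcal B^0$; their choice plays no role here. Let the incumbent $x^*$ be the best output. Throughout, $v^*=f(x^*)$.

**Step 2** Solve (3) over $\mathcal B^0$, and replace $x^*$ by the solution if that is better. Set $\Omega=\{\mathcal B^0\}$.

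**Step 3** While $\Omega\ne\emptyset$, do the following.

- **(a)** Remove from $\Omega$ a rectangle $\mathcal B=[l,u]$ with least $v(\mathcal B)$, and let $(x,t,e)$ be its computed solution. Stop if $v(\mathcal B)\ge v^*-\epsilon$ or $f(x)-v(\mathcal B)\le\epsilon$.
- **(b)** Choose $i$ with largest $e_i$, and let $\mu=(l_i+u_i)/2$. Set $\beta=\mu$ if
$$e_i>(t_i-l_i)(\mu-t_i)\quad\text{and}\quad e_i>(t_i-\mu)(u_i-t_i), \tag{6}$$
and $\beta=t_i$ otherwise. Cut the $i$th edge of $\mathcal B$ at $\beta$.
- **(c)** Solve (3) over both parts and add them to $\Omega$. If the better of their solutions, $\hat x$, has $f(\hat x)<v^*$, restart NADM from $C\hat x$ and let $x^*$ be the better of $\hat x$ and the output.
- **(d)** Delete from $\Omega$ every $\mathcal B'$ with $v(\mathcal B')\ge v^*-\epsilon$.

The output is $x^*$. All ties, including those among optimal solutions of (3), may be broken arbitrarily.

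A *leaf* is a rectangle that has been generated and not cut, whether or not it is still in $\Omega$. At any time the leaves cover $\mathcal B^0$ and have disjoint interiors. A tree with $L$ leaves comes from $L-1$ cuts, so it costs $2L-1$ relaxations and at most $L$ iterations. These facts and the next lemma hold for any *partition rule*, by which we mean any way of cutting $\mathcal B$ into two rectangles in Step 3(b).

**Lemma 2.1** *For any partition rule, the following hold.*

(i) *If the algorithm stops, then every leaf $\mathcal B$ has $v(\mathcal B)\ge v^*-\epsilon$, and $x^*$ is $\epsilon$-optimal.*

(ii) *If it does not stop in Step 3(a) and $e_i$ is the largest component of $e$, then $e_i>\delta^2$, $l_i<t_i<u_i$ and $u_i-l_i>2\delta$.*

*Proof* (i) We have $v^*\le f(x)$ in Step 3(a), so the second test implies the first. Since the selected rectangle has the least bound and $v^*$ never increases, all leaves satisfy $v(\mathcal B)\ge v^*-\epsilon$ at termination. Now apply (4) to an optimal solution of (1).

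(ii) We have $\sum_je_j=f(x)-v(\mathcal B)>\epsilon=r\delta^2$. Hence

$$\delta^2<e_i\le(t_i-l_i)(u_i-t_i)\le(u_i-l_i)^2/4.\qquad\square$$

## 3 Convergence and complexity

By Lemma 2.1(i), it remains to bound the number of leaves. We do this first with rounded branching points and then for the original rule.

### 3.1 Rounded branching points

Divide the $i$th edge of $\mathcal B^0$ into $M_i$ equal parts, each of length at most $2\delta$. This divides $\mathcal B^0$ into $M$ cells. The *rounded rule* is Step 3(b) with $\beta$ moved to the nearest division point in the open interval $(l_i,u_i)$.

**Theorem 3.1** *With the rounded rule, Algorithm 2.1 returns an $\epsilon$-optimal solution of* (1) *after at most $M$ iterations and $2M-1$ relaxations.*

*Proof* By Lemma 2.1(ii), the edge to be cut is longer than $2\delta$. It therefore has a division point in its interior, and the rule is well defined. Every leaf is a union of cells, and no two leaves share a cell. Hence there are never more than $M$ leaves. The algorithm stops within the stated bounds, and Lemma 2.1(i) applies. □

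### 3.2 The original branching rule

A cut at $\beta=t_i$ can create a very short edge. We shall see that this happens only where $D(x)$ is small. The next lemma confines such points to a few balls.

**Lemma 3.1** *For every $\eta>0$, the set $S=\{Px:x\in\mathcal F,\ D(x)\le\eta\}$ can be covered by $3^r$ closed balls of radius $\sqrt{8\eta}$.*

*Proof* Let $x,y,z\in\mathcal F$ have $D$-values at most $\eta$. Since they lie in $[0,\bar u]$, we have $(x_j-z_j)(y_j-z_j)\ge-z_j(\bar u_j-z_j)$ for every $j$. By (2), the vectors $x_\perp,y_\perp,z_\perp$ have norm at most $\sqrt\eta$. Therefore

$$
\begin{aligned}
(Px-Pz)^T(Py-Pz)&=(x-z)^T(y-z)-(x_\perp-z_\perp)^T(y_\perp-z_\perp)\\
&\ge-z^T(\bar u-z)-\|z_\perp\|^2-3\eta\ \ge\ -4\eta .
\end{aligned}\tag{7}
$$

We now argue as in [2]. Take $K\ge2$ points $a_1,\dots,a_K\in S$ at mutual distances greater than $\sqrt{8\eta}$, and let $H$ be their convex hull. Fix $j\ne k$ and put $d=a_k-a_j$. Applying (7) with $Pz=a_j$ and with $Pz=a_k$ gives

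$$d^Ta_j-4\eta\le d^Ta\le d^Ta_k+4\eta\qquad\text{for all }a\in H.$$

This range has length $\|d\|^2+8\eta<2\|d\|^2$, so no two points of $H$ differ by $2d$. Thus the $K$ sets $a_j+\frac12H$ are pairwise disjoint. They all lie in $\frac32H$, and comparing volumes in dimension $\dim H\le r$ yields $K\le3^r$. A maximal family of such points supplies the centers of the balls. □

**Theorem 3.2** *Algorithm 2.1, unchanged, returns an $\epsilon$-optimal solution of* (1) *after fewer than $2\kappa_rM$ relaxations, where $\kappa_r=(80\sqrt r\,3^r)^r$.*

*Proof* For each $i$ we construct a set $G_i$ of at most $80\sqrt r\,3^rM_i$ numbers that meets the interior of the $i$th edge of every generated rectangle. Each leaf then has its own point of $G_1\times\dots\times G_r$ in its interior. So there are never more than $\kappa_rM$ leaves, and the theorem follows from Lemma 2.1(i).

Fix $i$ and write $w=w_i$. First put into $G_i$ the $2M_i-1$ points that divide $[t_l^i,t_u^i]$ into $2M_i$ equal parts. This takes care of the initial edge and of all edges longer than $\delta$.

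Let $J$ be any other $i$th edge, of length $a\le\delta$, and let $(x,t,e)$ be the solution at the node $[l,u]$ whose cut created it. Since $u_i-l_i>2\delta$, the edge $J$ is the shorter piece of a cut at $t_i\ne\mu$. So (6) failed, which together with Lemma 2.1(ii) gives

$$\delta^2<e_i\le a\,|\mu-t_i|\le aw/2. \tag{8}$$

In particular, $e_i$ is strictly below its upper bound $(t_i-l_i)(u_i-t_i)$ in (3).

Optimality now has two consequences. The last constraint of (3) is tight, since otherwise we could increase $e_i$. Also, $e_j>0$ implies $\lambda_j\ge\lambda_i$, since otherwise we could improve the objective by subtracting $\theta\lambda_j$ from $e_j$ and adding $\theta\lambda_i$ to $e_i$ for a small $\theta>0$. Hence

$$\lambda_iD(x)=\sum_j\frac{\lambda_i}{\lambda_j}e_j\le re_i\le raw/2. \tag{9}$$

Choose the integer $k\ge1$ with $4^{-k}w<a\le4^{1-k}w$. From (8), (9) and $w\le2\delta M_i$ we obtain

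$$2^k<3M_i,\qquad D(x)\le 2r\,4^{-k}w^2/\lambda_i .$$

By Lemma 3.1, the endpoint $t_i=\sqrt{\lambda_i}(Px)_i$ of $J$ lies within $4\sqrt r\,2^{-k}w$ of one of $3^r$ numbers that depend only on the instance, $i$ and $k$. Since $a\le2^{1-k}w$, the whole of $J$ lies in one of $3^r$ fixed intervals of length $12\sqrt r\,2^{-k}w$.

Add to $G_i$ all integer multiples of $4^{-k}w$ in these intervals. There are at most $13\sqrt r\,2^k3^r$ of them, and one is interior to $J$ because $a>4^{-k}w$. Doing this for every $k\ge1$ with $2^k<3M_i$ gives

$$|G_i|\le2M_i+13\sqrt r\,3^r\cdot6M_i\le80\sqrt r\,3^rM_i.\qquad\square$$

If all cuts are at midpoints, the first $2M_i-1$ points suffice and $\kappa_r$ can be replaced by $2^r$.

### 3.3 The cost of the local searches

The two theorems count only relaxations, as does Theorem 3.3 of [7]. Including the local searches does not change the order of the bound.

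**Corollary 3.1** *With the original or the rounded rule, Algorithm 2.1 solves $\mathcal O(M)$ convex programs of the forms* (3) *and* (5)*, with a constant depending only on $r$.*

*Proof* Each NADM run has one final step, and there is at most one restart per cut. By Theorems 3.1 and 3.2, it remains to count non-final steps.

Treat each run in Step 1 as one group, and all restarts together as another. Consider a non-final step with parameter $t$ and solution $x^+$. Any later step in its group has a parameter $t'=Cx'$ with $x'\in\mathcal F$ and $f(x')\le f(x^+)$, because NADM is a descent method and restarts begin below $v^*$. By (5),

$$\|t'-t\|^2\ge\|Cx^+-t\|^2+f(x^+)-f(x')>\epsilon .$$

We can cover $\mathcal B^0$ by $2^rM$ rectangles of diameter at most $\sqrt\epsilon$. Hence each of the at most 33 groups has at most $2^rM$ non-final steps. □

## 4 Lower bounds

In this section we show that neither the factor 2 in Theorem 3.1 nor the dependence on $r$ in Theorem 3.2 can be removed.

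**Example 4.1** Given $w\in\mathbb R^r$ with positive entries, consider the following instance of (1) in the variables $x=(\xi,y,z)\in\mathbb R^r\times\mathbb R\times\mathbb R$:

$$
\begin{aligned}
\min\quad&y+z^2-\|\xi\|^2\\
\text{s.t.}\quad&\|\xi\|^2\le y\le\|w\|^2+1,\quad 0\le\xi\le w,\quad 0\le z\le1 .
\end{aligned}\tag{10}
$$

Its optimal value is 0. We have $\lambda_i=1$ and take $Cx=\xi$, so $\mathcal B^0=[0,w]$. For $\xi\in[l,u]\subseteq[0,w]$, (2) gives

$$D(x)\ge\sum_i\xi_i(w_i-\xi_i)\ge\sum_i(\xi_i-l_i)(u_i-\xi_i),$$

so the last constraint of (3) is redundant. Consequently $v([l,u])=-\|u-l\|^2/4$, and the optimal $t$ is the center of $[l,u]$. Since $v^*\ge0$, Lemma 2.1(i) shows that at termination every leaf satisfies

$$\|u-l\|^2\le4\epsilon=r(2\delta)^2. \tag{11}$$

For instance, let $r=1$, $\epsilon=1$ and $w=4$, so that $M=2$. The initial interval violates (11) and must be cut. At least three relaxations are solved, contrary to Theorem 3.3 of [7].

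**Theorem 4.1** *Fix $r\ge1$ and $\epsilon>0$.*

(i) *For any prescribed positive integers $M_1,\dots,M_r$, there is an instance on which Algorithm 2.1 solves at least $2M-1$ relaxations under every partition rule.*

(ii) *For every $c<(5/4)^{r/2}$, there is an instance on which the unchanged algorithm solves more than $2cM$ relaxations.*

*Proof* (i) Take $w_i=2\delta M_i$ in (10). By (11) and the arithmetic–geometric mean inequality, each final leaf has volume at most $(2\delta)^r$. Since $\mathcal B^0$ has volume $(2\delta)^rM$, there are at least $M$ leaves.

(ii) Let $h=2\delta\sqrt{2/5}$, and take $w_i=2^ph$ for all $i$, where $p$ is a positive integer. The original rule always bisects in (10), so a final leaf has edge lengths $2^{j_1}h,\dots,2^{j_r}h$ with integers $j_i$. Since $4^j\ge1+3j$ for every integer $j$, (11) gives

$$r+3\sum_ij_i\le\sum_i4^{j_i}\le\frac{5r}2 .$$

Thus $\sum_ij_i\le r/2$, and each final leaf has volume at most $2^{r/2}h^r$. There are therefore at least $2^{(p-1/2)r}$ leaves, while $M=\lceil2^p\sqrt{2/5}\,\rceil^r$. The ratio of these two numbers tends to $(5/4)^{r/2}$ as $p\to\infty$, which proves the claim. □

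## 5 Conclusions

The bound of $M$ relaxations in Theorem 3.3 of [7] does not hold. The best worst-case bound over all partition rules is exactly $2M-1$, and rounding the branching point attains it with a very short proof. The unchanged algorithm has complexity of order $M$ for each fixed $r$. The best possible value of $\kappa_r$ lies between $(5/4)^{r/2}$ and $(80\sqrt r\,3^r)^r$, and we leave open whether it is at most $2^{\mathcal O(r)}$.
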